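# A Viscosity Algorithm for Demicontractive Mappings and Equilibrium Problems with Monotonicity Required Only on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F\neq\emptyset$ be the common fixed point set of countably many fixed-point closed demicontractive mappings on a closed convex nonexpansive retract of a uniformly convex and uniformly smooth Banach space. We give an explicit algorithm that converges strongly to the solution of a variational inequality over $F$ whose operator is continuous, bounded on bounded subsets of $F$, and strongly accretive *on $F$ alone*, with a known modulus. A known growth condition on $F$, which allows several solutions, may replace strong accretivity. No demiclosedness, error bound for the mappings, or weak continuity of the duality mapping is assumed. In Hilbert spaces this solves the equilibrium and fixed point problem of Abkar and Shekarbaigi with their positivity and contraction hypotheses imposed only on $F$. We also prove that the modulus has to be known: otherwise no deterministic method converges, even weakly, on all such problems in $\ell^2$.

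*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25, 65K15.

*Keywords.* Viscosity algorithm, equilibrium problem, demicontractive mapping, variational inequality, uniformly convex space.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$. A bifunction $\Upsilon:C\times C\to\mathbb R$ defines an equilibrium problem [1, 2], whose solution set is
$$EP(\Upsilon)=\{x\in C:\ \Upsilon(x,y)\ge0\ \text{ for all }y\in C\}.$$
We are concerned with selecting, by a variational inequality, an equilibrium that is also fixed by a given family of mappings. Since $EP(\Upsilon)$ is the fixed point set of a resolvent under the standard assumptions, this is a problem about common fixed points, and we pose it in a smooth real Banach space $X$.

Let $J$ be the normalized duality mapping of $X$, which is the identity in $\mathcal H$. Given a closed convex set $C\subset X$, a set $F\subset C$ of common fixed points and an operator $G:C\to X$, we seek
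$$z\in F\quad\text{such that}\quad\langle Gz,J(x-z)\rangle\ge0\quad\text{for all }x\in F.\tag{1}$$
The solution set of (1) is denoted by $\Omega$.

**Definition 1.1.** *Let $T:C\to C$ have a nonempty fixed point set $Fix(T)$. It is quasi-nonexpansive if $\|Tx-x^*\|\le\|x-x^*\|$ for $x\in C$ and $x^*\in Fix(T)$. It is demicontractive with parameter $\lambda\in(0,1]$ if $(1-\lambda)I+\lambda T$ is quasi-nonexpansive.*

In $\mathcal H$, expanding the square shows that this is the usual condition [3]
$$\|Tx-x^*\|^2\le\|x-x^*\|^2+\kappa\|x-Tx\|^2,\qquad\kappa=1-\lambda .$$
In a $q$-uniformly smooth space, the customary condition $\langle x-Tx,J_q(x-x^*)\rangle\ge\eta\|x-Tx\|^q$ with $\eta>0$ implies ours for small $\lambda$, by Xu's inequality [4].

**Definition 1.2.** ([5]) *A mapping $T:C\to C$ is fixed-point closed if $x_n\to x$ and $x_n-Tx_n\to0$ imply $Tx=x$. If weak convergence of $x_n$ to $x$ suffices, then $I-T$ is demiclosed at zero.*

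Every continuous mapping is fixed-point closed, but continuity does not imply demiclosedness [5].

Extending Moudafi's viscosity method [6], Marino and Xu [7] studied
$$x_{n+1}=a_n\gamma f(x_n)+(I-a_nA)Tx_n.\tag{2}$$
Here $T$ is nonexpansive, $f$ is a $b$-contraction, $A$ is strongly positive with coefficient $\bar\gamma$, and $\gamma b<\bar\gamma$. The limit solves (1) with $G=A-\gamma f$. Yamada's hybrid steepest descent method [8] is closely related. Equilibrium constraints were added in [9, 10], and quasi-nonexpansive mappings were treated by Maingé [11] and by Gibali, Reich and Zalas [12], among others.

These theorems require $G$ to be strongly monotone also at points outside $F$. The weakest hypothesis of this kind that we know is that of Aoyama and Kohsaka [13], who assume $\|f(x)-f(z)\|\le b\|x-z\|$ for $z\in F$, but still for all $x\in C$. For the nearest point problem in $\mathcal H$, Bauschke, Chen and Wang [5] replaced demiclosedness by fixed-point closedness, using a shrinking projection method related to [14].

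In uniformly smooth Banach spaces, Xu [15] proved convergence of the viscosity method for nonexpansive mappings. For quasi-nonexpansive mappings the usual proof passes to a weak limit inside a duality mapping. This step is unavailable in $L^p[0,1]$ for $p\ne2$ [16].

The endpoint $\gamma b=\bar\gamma$ includes the hierarchical fixed point problem of Moudafi and Maingé [17]. A particular implicit scheme for it can fail to converge [18], and diagonal methods for related problems are still being developed [19]. Zhang, Chen, Xu and Zhang [20] showed that zero-respecting first-order methods cannot approximate the optimal value of all simple bilevel problems within a number of steps fixed in advance. That result does not exclude convergence on each individual problem.

Abkar and Shekarbaigi [21] combined an equilibrium problem, demicontractive mappings $T_i,S_i$ and nonexpansive mappings $Q,R$ in the scheme
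$$\begin{cases}\Upsilon(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad(y\in C),\\ y_n=\alpha_nu_n+\beta_nx_n+\sum_{i=1}^m\gamma_{n,i}T_iu_n,\\ w_n=\Lambda_{n,0}Qy_n+\sum_{i=1}^m\Lambda_{n,i}S_iQy_n,\\ x_{n+1}=a_n\gamma f(Rw_n)+(I-a_nA)Rw_n.\end{cases}\tag{3}$$
Their Theorem 3.1 assumes that $I-T_i$ and $I-S_i$ are demiclosed at zero, that $f$ is a contraction of $C$, and that $A$ is self-adjoint and strongly positive on $\mathcal H$. Under conditions on $\gamma$ and the other parameters, it asserts strong convergence to the solution of (1), where $G=A-\gamma f$ and $F$ is the set of equilibria fixed by all the mappings.

That statement needs a correction. Take $C=\mathbb R$, $\Upsilon=0$, $T_i=S_i=A=I$, $Q=R=-I$, $f\equiv1$ and $\gamma=1$. Then $F=\{0\}$, whereas (3) gives $x_{n+1}=a_n+(1-a_n)x_n\to1$.

In this paper we obtain the conclusion of [21] by a different algorithm and under weaker hypotheses. Problem (1) involves only the restriction of $G$ to $F$, and we impose monotonicity only there.

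- Theorems 3.1 and 3.2 give strong convergence in every uniformly convex and uniformly smooth space, for countably many fixed-point closed demicontractive mappings. They assume a known growth or accretivity gauge on $F$, together with continuity and boundedness conditions on $G$.
- Theorem 3.3 treats the Hilbert space problem of [21]. The operator $A$ may be indefinite and $f$ may be expansive off $F$.
- Theorem 3.4 shows that no deterministic method can dispense with knowledge of the gauge. It also shows that no such method solves all problems at the endpoint $\gamma b=\bar\gamma$, even in $\mathbb R^3$.

Section 4 shows that the classical iteration can fail both when monotonicity is restricted to $F$ and when $\mathcal H$ is replaced by $L^4$. Our algorithm is more expensive than (2): its $n$th output uses $O(n^2)$ evaluations and growing storage. We claim no rate of convergence.

Several ideas are borrowed. Comparing points by their distances to all points of a set goes back at least to Beauzamy and Maurey [22]. Our stabilization arguments follow the finite injury method [23], and the output rule resembles Lepskii's [24]. The existence proof in Theorem 3.2 adapts Reich's minimization technique [25]. Theorem 3.4 uses a resisting oracle in the sense of [26].

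## 2. Preliminaries

From now on $X$ is uniformly convex and uniformly smooth, and $\delta_X$ is its modulus of convexity. We fix a convex function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$ and $\rho(\tau)/\tau\to0$ as $\tau\to0$, such that
$$\|x+h\|+\|x-h\|\le2+2\rho(\|h\|)\qquad(\|x\|=1,\ h\in X).$$
The modulus of smoothness is such a function. In $\mathcal H$ one can take $\tau^2/2$. In $L^p$ one can take $\tau^p/p$ for $1<p\le2$ and $(p-1)\tau^2/2$ for $2\le p<\infty$.

**Lemma 2.1.** [27]. *The space $X$ is reflexive, $J$ is single valued and uniformly norm continuous on bounded sets, and $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ for all $x,y\in X$.*

**Lemma 2.2.** *If $\|x\|\ge s>0$ and $h\in X$, then*
$$\|x-h\|\le\|x\|-\frac{\langle h,Jx\rangle}{\|x\|}+2s\,\rho\Big(\frac{\|h\|}s\Big).$$

*Proof.* We have $\|x+h\|+\|x-h\|\le2\|x\|+2\|x\|\rho(\|h\|/\|x\|)$ and $\|x+h\|\ge\|x\|+\langle h,Jx\rangle/\|x\|$. Subtract, and use that $\rho(\tau)/\tau$ is nondecreasing. □

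In $\mathcal H$ we use the standard conditions on $\Upsilon$:

- (C1) $\Upsilon(x,x)=0$;
- (C2) $\Upsilon(x,y)+\Upsilon(y,x)\le0$;
- (C3) $\limsup_{t\downarrow0}\Upsilon(tz+(1-t)x,y)\le\Upsilon(x,y)$;
- (C4) $\Upsilon(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.3.** [1, 2]. *Under (C1)–(C4), for $r>0$ and $x\in\mathcal H$ there is exactly one $u=\operatorname{Res}_rx\in C$ with $\Upsilon(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $\operatorname{Res}_r$ is nonexpansive, and its fixed point set is $EP(\Upsilon)$.*

Our assumption on the constraints is the following.

**(H)** $C\subset X$ is closed and convex, and $P:X\to C$ is a nonexpansive retraction. Each $T_i:C\to C$, $i\in\mathbb N$, is fixed-point closed and demicontractive with a given parameter $\lambda_i$. The set $F=\bigcap_iFix(T_i)$ is nonempty.

The retraction exists if $C=X$ or if $X$ is a Hilbert space. Finite families are included by repetition. Fixed-point closedness implies that $F$ is closed.

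Put $U_i=(1-\lambda_i)I+\lambda_iT_i$, and fix a sequence $i(0),i(1),\dots$ in which every positive integer occurs infinitely often. For $v\in X$ we define a sequence $w_n=w_n(v)$ in $C$ by updating a finite list, initially $(Pv)$. At step $n\ge0$, let the list be $(c_1,\dots,c_m)$, and put $w_n=c_m$ and $\hat w_n=U_{i(n)}w_n$.

- If $\|\hat w_n-c_j\|\le2^{-j}$ for all $j\le m$, append $\hat w_n$ to the list.
- Otherwise take the least $j$ with $\|\hat w_n-c_j\|>2^{-j}$, and replace the list by $\big(c_1,\dots,c_{j-1},\frac12(c_j+\hat w_n)\big)$. We call this a *reset at $j$*.

**Lemma 2.4.** *Under (H), the sequence $w_n(v)$ converges strongly to a point $\pi v\in F$, and*
$$\|\pi v-q\|\le\|v-q\|\qquad(q\in F).\tag{4}$$

*Proof.* For $q\in F$ we have $\|\hat w_n-q\|\le\|w_n-q\|$. By induction and convexity of balls, every list therefore satisfies
$$\|c_m-q\|\le\dots\le\|c_1-q\|\le\|v-q\|,\qquad\|c_l-c_j\|\le2^{-j}\quad(j\le l\le m).\tag{5}$$

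We show by induction on $j$ that there are finitely many resets at $j$. Suppose that resets at smaller positions have ceased. After finitely many further steps the entry $c_j$ is always present, and it changes only by resets at $j$. Fix $q\in F$ and put $\varepsilon=2^{-j}$. At a reset at $j$, (5) gives $\|\hat w_n-q\|\le\|c_j-q\|\le\|v-q\|$, while $\|\hat w_n-c_j\|>\varepsilon$. Hence $\|c_j-q\|>\varepsilon/2$, and uniform convexity yields
$$\Big\|\frac{c_j+\hat w_n}2-q\Big\|\le\|c_j-q\|-\frac\varepsilon2\,\delta_X\Big(\frac{\varepsilon}{\|v-q\|}\Big).$$
Each such reset lowers $\|c_j-q\|$ by a fixed positive amount, so their number is finite.

Thus, for each $j$, the entry $c_j$ is eventually constant, and $w_n$ and $\hat w_n$ eventually lie within $2^{-j}$ of it. It follows that $w_n$ converges to some $\pi v\in C$ and that $w_n-\hat w_n\to0$. Along the indices with $i(n)=i$ we get $w_n-T_iw_n\to0$, so $\pi v\in Fix(T_i)$. Finally, (4) follows from (5). □

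The mapping $\pi$ need not be the metric projection, and we do not use any continuity of $\pi$.

## 3. Main Results

A *gauge* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(s)>0$ for $s>0$ and $\varphi(s)\to\infty$ as $s\to\infty$. The main example is $\varphi(s)=\mu s$. We consider two conditions on $G:C\to X$.

**(G1)** $G$ is continuous at each point of $F$ and bounded on bounded subsets of $F$.

**(G2)** $\Omega\ne\emptyset$, and for a given gauge $\varphi$,
$$\langle Gx,J(x-z)\rangle\ge d(x,\Omega)\,\varphi(d(x,\Omega))\qquad(x\in F,\ z\in\Omega).$$

For $\Delta>0$ put $\theta(\Delta)=\varphi(\Delta/2)/8$. For $M\ge0$ let $t(\Delta,M)$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that, with $\theta=\theta(\Delta)$,
$$t(M+4\theta)\le\frac\Delta2,\qquad\Delta\,\rho\Big(\frac{2t(M+\theta)}\Delta\Big)\le t\theta.\tag{6}$$
This number exists because $\rho(\tau)=o(\tau)$, and it is nonincreasing in $M$.

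Given $v\in X$, $\Delta>0$ and $n\ge1$, compute $w_i=w_i(v)$ for $i\le n$. Let $Y_n(v,\Delta)=w_l$, where $l\le n$ is the least index such that
$$\|w_i-w_l\|\le\theta(\Delta)\,t(\Delta,\|Gw_l\|),\qquad\|Gw_i-Gw_l\|\le\theta(\Delta)\tag{7}$$
for all $i$ with $l\le i\le n$. The index $l=n$ always qualifies.

**Theorem 3.1.** *Let $X$ be uniformly convex and uniformly smooth, and assume (H), (G1) and (G2). Fix $x_0\in X$. For each $n\ge1$ put*
$$v_0^n=Y_n(x_0,1),\qquad\Delta_0^n=1+\min\{N\in\mathbb N:\ \varphi(N)>\|Gv_0^n\|+\theta(1)\},$$
*and for $k=0,\dots,n-1$ put*
$$\begin{cases}y_k^n=Y_n(v_k^n,\Delta_k^n),\qquad t_k^n=t(\Delta_k^n,\|Gy_k^n\|),\\ v_{k+1}^n=y_k^n-t_k^nGy_k^n,\\ \Delta_{k+1}^n=\Delta_k^n-t_k^n\,\theta(\Delta_k^n).\end{cases}\tag{8}$$
*Define the output by*
$$K(n)=\max\{K\le n:\ \|v_K^n-v_k^n\|\le5\Delta_k^n\text{ for }0\le k\le K\},\qquad x_n=Pv^n_{K(n)}.\tag{9}$$
*Then $\{x_n\}$ converges strongly to a solution of (1).*

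For $G=A-\gamma f$, the middle line of (8) is the viscosity step $t\gamma f(y)+(I-tA)y$. The late terms of a run may be far from $F$, where $G$ is uncontrolled. Rule (9) accepts such a term only if it is compatible with all earlier ones.

*Proof.* By (6), $t\theta\le\Delta/8$. Hence all radii are positive and the algorithm is well defined.

*Step 1. Each level of (8) is eventually independent of $n$.*

Fix $v$ and $\Delta$. By Lemma 2.4 and (G1), $w_i\to\pi v$ and $Gw_i\to G\pi v$. In particular, the numbers $t(\Delta,\|Gw_l\|)$ have a positive lower bound. So there is a least index $l^*$ for which (7) holds for all $i\ge l^*$. Each smaller index violates (7) at some finite $i$. Consequently $Y_n(v,\Delta)=y:=w_{l^*}$ for all large $n$, and letting $i\to\infty$ gives
$$\|y-\pi v\|\le\theta(\Delta)\,t(\Delta,\|Gy\|),\qquad\|Gy-G\pi v\|\le\theta(\Delta).\tag{10}$$

By induction on $k$, the quantities $v_k^n,\Delta_k^n,y_k^n,t_k^n$ are therefore constant for large $n$. Denote their final values by $v_k,\Delta_k,y_k,t_k$, and put $\theta_k=\theta(\Delta_k)$ and $p_k=\pi v_k$. Then
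$$v_{k+1}=y_k-t_kGy_k,\qquad\Delta_{k+1}=\Delta_k-t_k\theta_k,$$
and (10) gives
$$\|v_{k+1}-(p_k-t_kGp_k)\|\le2t_k\theta_k,\qquad\|Gy_k-Gp_k\|\le\theta_k.\tag{11}$$

*Step 2. For each $k$ there is $z_k\in\Omega$ with $\|v_k-z_k\|\le\Delta_k$.*

Put $p=\pi x_0$ and $d=d(p,\Omega)$. Taking the infimum over $z$ in (G2) gives $d\varphi(d)\le\|Gp\|\,d$. By (10), $\|Gp\|\le\|Gv_0\|+\theta(1)<\varphi(\Delta_0-1)$, so $d<\Delta_0-1$. Also $\|v_0-p\|\le1/8$. This proves the claim for $k=0$.

Let $z\in\Omega$ and $s=\|p_k-z\|$. By (4), $s\le\|v_k-z\|$. If $s<\Delta_k/2$, then (11) and the first inequality of (6) give
$$\|v_{k+1}-z\|\le\frac{\Delta_k}2+t_k(\|Gy_k\|+3\theta_k)\le\Delta_{k+1}.\tag{12}$$
If $s\ge\Delta_k/2$, then Lemma 2.2, (11) and the second inequality of (6) give
$$\|v_{k+1}-z\|\le s-t_k\frac{\langle Gp_k,J(p_k-z)\rangle}s+3t_k\theta_k.\tag{13}$$

Suppose that $z_k$ has been found. If $d(p_k,\Omega)<\Delta_k/2$, then (12) provides $z_{k+1}$. Otherwise take $z=z_k$, so that $\Delta_k/2\le s\le\Delta_k$. By (G2),
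$$\frac{\langle Gp_k,J(p_k-z_k)\rangle}s\ge\frac{(\Delta_k/2)\,\varphi(\Delta_k/2)}{\Delta_k}=4\theta_k.$$
Now (13) gives $\|v_{k+1}-z_k\|\le\Delta_k-t_k\theta_k=\Delta_{k+1}$, and we take $z_{k+1}=z_k$.

*Step 3. The sequence $\{v_k\}$ converges to a point of $\Omega$.*

The pairing in (13) is nonnegative by (G2). Thus (12) and (13) imply, for every $l$ and every $z\in\Omega$,
$$\|v_{l+1}-z\|\le\max\{\|v_l-z\|,\Delta_l\}+3(\Delta_l-\Delta_{l+1}).$$
Induction on $l\ge k$ yields $\|v_l-z_k\|\le\Delta_k+3(\Delta_k-\Delta_l)\le4\Delta_k$. Hence
$$\|v_l-v_k\|\le5\Delta_k\qquad(l\ge k).\tag{14}$$

We also have $\|p_k-z_0\|\le\|v_k-z_0\|\le4\Delta_0$. By (G1) and (11), $M=\sup_k\|Gy_k\|$ is finite. Suppose that $\Delta_k\downarrow\Delta_*>0$, and put $\theta_*=\theta(\Delta_*)$. Choose $t_*\in\{1,\frac12,\dots\}$ with
$$t_*(M+4\theta_0)\le\frac{\Delta_*}2,\qquad\Delta_0\,\rho\Big(\frac{2t_*(M+\theta_0)}{\Delta_*}\Big)\le t_*\theta_*.$$
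Then $t_k\ge t_*$, and so $\Delta_k-\Delta_{k+1}\ge t_*\theta_*$ for every $k$. This is impossible. Therefore $\Delta_k\to0$.

By (14), $v_k$ converges to some $z$, and $\|v_k-z\|\le5\Delta_k$. The set $\Omega$ is closed, since $F$ is closed and $G|_F$ and $J$ are continuous. Step 2 gives $z\in\Omega$.

*Step 4. The outputs converge to $z$.*

Fix $k$. For all large $n$ we have $v_j^n=v_j$ and $\Delta_j^n=\Delta_j$ for every $j\le k$. By (14), the index $K=k$ is then admissible in (9). Thus $K(n)\ge k$, and (9) gives $\|v^n_{K(n)}-v_k\|\le5\Delta_k$. Since $Pz=z$, we obtain $\limsup_n\|x_n-z\|\le10\Delta_k$. Let $k\to\infty$. □

In the next theorem the existence of a solution is part of the conclusion.

**Theorem 3.2.** *Let $X$ be uniformly convex and uniformly smooth, and assume (H) and (G1). Suppose that, for a given gauge $\varphi$,*
$$\langle Gx-Gy,J(x-y)\rangle\ge\|x-y\|\,\varphi(\|x-y\|)\qquad(x,y\in F).\tag{15}$$
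*Then (1) has exactly one solution, and the sequence (8)–(9) converges strongly to it.*

*Proof. Step 1. We construct a bounded sequence in $F$.*

Fix $q_0\in F$ and $B>0$ with $\varphi(B)\ge\|Gq_0\|+1$. Let $M>0$ bound $\|G\|$ on $\{x\in F:\|x-q_0\|\le2B\}$. Choose $a_n>0$ with
$$a_n\to0,\qquad\sum_na_n=\infty,\qquad a_nM\le B,\qquad2B\rho(a_nM/B)\le a_n.$$
Define $q_{n+1}=\pi(q_n-a_nGq_n)$. We check by induction that $s_n=\|q_n-q_0\|\le2B$. If $s_n\le B$, then $s_{n+1}\le2B$ by (4). If $B<s_n\le2B$, then (15) gives $\langle Gq_n,J(q_n-q_0)\rangle\ge s_n$, and (4) and Lemma 2.2 give $s_{n+1}\le s_n$.

*Step 2. We show that $\Omega\ne\emptyset$.*

For each $q\in F$, (4) and Lemma 2.1 give
$$\|q_{n+1}-q\|^2\le\|q_n-q\|^2-2a_n\langle Gq_n,J(q_n-q)\rangle+o(a_n).$$
For a bounded real sequence $(\xi_n)$, let $L(\xi_n)$ be the limit of $\sum_{n\le N}a_n\xi_n/\sum_{n\le N}a_n$ along a fixed free ultrafilter. This functional is positive and linear, and it extends the ordinary limit. Summing the last inequality, we get
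$$L\big(\langle Gq_n,J(q_n-q)\rangle\big)\le0\qquad(q\in F).\tag{16}$$

The function $\Phi(y)=L(\|q_n-y\|^2)$ is convex, continuous and coercive, so it has a minimizer $y\in X$. Since every $q_n$ lies in $F$, (4) shows that $z=\pi y\in F$ is also a minimizer. For $\tau>0$, Lemma 2.1 gives
$$0\le\Phi(z-\tau Gz)-\Phi(z)\le2\tau L\big(\langle Gz,J(q_n-z+\tau Gz)\rangle\big).$$
Dividing by $\tau$ and letting $\tau\to0$, we obtain $L(\langle Gz,J(q_n-z)\rangle)\ge0$. Together with (15) and (16) for $q=z$, this gives
$$L\big(\|q_n-z\|\,\varphi(\|q_n-z\|)\big)=0.$$
Hence $L$ vanishes on the indicator of $\{n:\|q_n-z\|\ge\varepsilon\}$ for every $\varepsilon>0$. The function $x\mapsto\langle Gx,J(x-q)\rangle$ is bounded on $\{q_n\}$ and continuous at $z$. So (16) becomes $\langle Gz,J(z-q)\rangle\le0$ for all $q\in F$, that is, $z\in\Omega$.

*Step 3. Uniqueness and convergence.*

By (1) and (15),
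$$\langle Gx,J(x-z)\rangle\ge\|x-z\|\,\varphi(\|x-z\|)\qquad(x\in F).$$
If $x\in\Omega$, the left side is nonpositive, so $x=z$. Thus $\Omega=\{z\}$, (G2) holds, and Theorem 3.1 applies. □

We now return to the problem of [21].

**Theorem 3.3.** *Let $C\subset\mathcal H$ be closed and convex, and let $\Upsilon$ satisfy (C1)–(C4). Let $Q,R:C\to C$ be nonexpansive. Let $\{T_i\}$ and $\{S_i\}$ be finite or countable families of fixed-point closed demicontractive self-mappings of $C$, with given constants $\kappa_i,\iota_i\in[0,1)$. Assume that*
$$F=\bigcap_iFix(T_i)\cap\bigcap_iFix(S_i)\cap Fix(Q)\cap Fix(R)\cap EP(\Upsilon)\ne\emptyset.$$
*Let $A$ be a bounded linear operator, let $f:C\to\mathcal H$ be continuous, and let $\gamma>0$. Suppose that, for given constants $b\ge0$ and $\bar\gamma>\gamma b$,*
$$\langle A(x-y),x-y\rangle\ge\bar\gamma\|x-y\|^2,\qquad\|f(x)-f(y)\|\le b\|x-y\|\qquad(x,y\in F).\tag{17}$$
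*Apply (8)–(9) to the family consisting of $\operatorname{Res}_1|_C$, $Q$, $R$ and all $T_i,S_i$, with $P=P_C$, $G=A-\gamma f$ and $\varphi(s)=(\bar\gamma-\gamma b)s$. Then $\{x_n\}$ converges strongly to the unique $z\in F$ satisfying*
$$\langle(A-\gamma f)z,x-z\rangle\ge0\qquad(x\in F).$$
*So does $u_n=\operatorname{Res}_{r_n}x_n$, for any $r_n>0$.*

*Proof.* By Lemma 2.3, (H) holds with parameter $1$ for $\operatorname{Res}_1,Q,R$ and parameters $1-\kappa_i$, $1-\iota_i$ for $T_i$, $S_i$. Continuity and (17) give (G1) and (15), so Theorem 3.2 applies. Finally, $\|u_n-z\|\le\|x_n-z\|$. □

Theorem 3.3 covers every problem allowed in [21, Theorem 3.1], where $\gamma b<1+\bar\gamma-k_R$ and $k_R$ is the Lipschitz constant of $R$. For $k_R=1$ this is $\gamma b<\bar\gamma$. For $k_R<1$ the set $F$ is a singleton, and (17) holds with any constants. The problems in [21, Theorems 3.2 and 3.3] are special cases and are covered as well.

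Our algorithm uses the gauge $\varphi$. We now show that this is unavoidable, even when the equilibrium problem is the only constraint. Let $h:\mathcal H\to\mathbb R$ be convex and Lipschitz, and put $C=\mathcal H$ and $\Upsilon(x,y)=h(y)-h(x)$. Then (C1)–(C4) hold, $F=\operatorname{argmin}h$, and $\operatorname{Res}_r\xi$ is the minimizer of $h+\|\cdot-\xi\|^2/(2r)$.

A *deterministic method* knows $G$ and proceeds in rounds. In round $n$ it chooses an output $x_n$, a point $\xi_n$ and a number $r_n>0$ as arbitrary functions of the previous answers. It then receives $h(\xi_n)$ and $\operatorname{Res}_{r_n}\xi_n$. Memory and computation are unrestricted. Algorithm (8)–(9) is of this type if each output is repeated until the next one is ready.

**Theorem 3.4.** *(i) Let $\mathcal H=\ell^2$, with orthonormal basis $e_0,e_1,\dots$, and let $Gx=Dx+e_0$, where $De_j=64^{-j}e_j$. For every deterministic method there is a convex Lipschitz function $h$ such that $F$ is a segment or a point, $G$ is strongly monotone on $F$, and the outputs do not converge weakly to the solution of (1).*

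*(ii) Let $\mathcal H=\mathbb R^3$, with orthonormal basis $e_0,e_1,e_2$, and let $G\equiv e_0$. For every deterministic method there is a convex Lipschitz function $h$ such that (G2) holds with $\varphi(s)=\mu s$ for some $\mu>0$, and the outputs do not converge to a solution of (1).*

In both cases $G=I-2f$, where $f$ is a $\frac12$-contraction of $\mathcal H$. On the whole space, these problems therefore lie at the endpoint $\gamma b=\bar\gamma$.

*Proof. Step 1. The sets used in the construction.*

For $k\ge1$, in case (i) put
$$d_k=ke_k-4^{-k}e_0,\quad K_k=[0,d_k],\quad K_\infty=\{0\},\quad W_k=\{x:\langle x,e_k\rangle>k-1\},$$
and let $|x|=\|Dx\|$. In case (ii) put
$$d_k=(-1)^ke_1-2^{-k}e_0,\quad K_k=\operatorname{conv}\{-e_1,e_1,d_k\},\quad K_\infty=[-e_1,e_1],$$
$$W_k=\{x:(-1)^k\langle x,e_1\rangle>\tfrac12\},$$
and let $|x|=\|x\|$.

In both cases $|\cdot|$ is a norm with $|x|\le\|x\|$. Write $\sigma(x,K)$ for the distance from $x$ to $K$ in this norm. All the sets $K_k$, including $K_\infty$, are compact and convex with empty interior. Moreover,
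$$K_\infty\subset K_k,\qquad\nu_k:=\max_{x\in K_k}\sigma(x,K_\infty)\to0.$$

*Step 2. The answers given to the method.*

We construct sets $F_n=c_n+K_{k(n)}$ and functions
$$g_n=m_n+\eta_n\sigma(\cdot,F_n),\qquad h_n=\max\{g_0,\dots,g_n\},$$
with $1=\eta_0\ge\eta_1\ge\dots>0$. Each $h_n$ is convex and $1$-Lipschitz for $|\cdot|$. Let $E_n$ be the finite set of points queried or returned in the first $n$ rounds. We maintain
$$\min h_n=m_n,\qquad\operatorname{argmin}h_n=F_n,\qquad E_n\cap F_n=\emptyset.\tag{18}$$
Start with $c_0=0$, $k(0)=1$, $m_0=0$ and $E_0=\emptyset$. When the method presents $x_n,\xi_n,r_n$, make the following choices.

1. Choose $0<\varepsilon_n\le2^{-n}\eta_{n-1}$ such that $m_n=m_{n-1}+\varepsilon_n$ is smaller than every value of $h_{n-1}$ on $E_{n-1}$. This is possible by (18).
2. If $x_n\notin W_{k(n-1)}$, put $k(n)=k(n-1)$. Otherwise choose $k(n)>k(n-1)$, of the opposite parity, with $\nu_{k(n)}<\varepsilon_n/2$.
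3. Choose $c_n$ with $\|c_n-c_{n-1}\|\le\varepsilon_n/4$ and $\xi_n\notin F_n$. This is possible because $K_{k(n)}$ has empty interior.
4. Choose $0<\eta_n\le\eta_{n-1}$ such that $g_n<h_{n-1}$ on $E_{n-1}$ and $r_n\eta_n<d(\xi_n,F_n)$.

For $x\in F_n$ we have $\sigma(x,F_{n-1})<\varepsilon_n$, and hence $h_{n-1}(x)<m_n$. It follows that $h_n$ has minimum $m_n$, attained exactly on $F_n$, and that $h_n=g_n$ in a neighbourhood of $F_n$. Also $h_n=h_{n-1}>m_n$ on $E_{n-1}$.

Answer with $h_n(\xi_n)$ and the minimizer $y_n$ of $h_n+\|\cdot-\xi_n\|^2/(2r_n)$. If $y_n\in F_n$, then $h_n$ is $\eta_n$-Lipschitz near $y_n$, so its subgradient $(\xi_n-y_n)/r_n$ has norm at most $\eta_n$. This contradicts choice 4. Thus $y_n\notin F_n$, and (18) is preserved.

*Step 3. All answers come from one function.*

Put $h=\sup_nh_n$. Since $h=h_n$ on $E_n$, the function $h$ is finite, convex and $1$-Lipschitz. We have $h\ge h_n$, with equality at $\xi_n$ and $y_n$. Hence $y_n$ also minimizes $h+\|\cdot-\xi_n\|^2/(2r_n)$, and the run just constructed is the run of the method on $h$.

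Let $c=\lim c_n$, $m=\lim m_n$ and $k=\lim k(n)\in\mathbb N\cup\{\infty\}$. Then $\|c\|\le1/4$ and $m-m_n\le2^{-n}\eta_n$. The sets $F_n$ converge to $c+K_k$ in the Hausdorff distance of $|\cdot|$.

Clearly $h\ge m$. If $x\in c+K_k$, then $h_n(x)\le m_n+\sigma(x,F_n)\to m$, so $h(x)=m$. Conversely, $h(x)=m$ implies $g_n(x)\le m$, so $\sigma(x,F_n)\le2^{-n}$ and $x\in c+K_k$. Therefore $F=c+K_k$.

*Step 4. The hypotheses hold and the method fails.*

*Case 1: $k<\infty$.* Then $x_n\notin W_k$ for all large $n$. We show that $z=c+d_k$ is the only solution. Since $W_k$ is a weak neighbourhood of $z$, this proves the failure.

In (i), $G$ is strongly monotone on the segment $F$ because $\langle Dd_k,d_k\rangle>0$. We have $\langle Dd_k,d_k\rangle\le\frac5{16}4^{-k}$ and $\|Dd_k\|\le2\cdot4^{-k}$. Hence
$$\langle Gz,d_k\rangle\le4^{-k}\Big(-1+\frac5{16}+\frac12\Big)<0,$$
so the endpoint $z$ solves (1).

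In (ii), every $x\in F$ has the form $z+s(w-z)$ with $s\in[0,1]$ and $w\in c+K_\infty$. Then $\|x-z\|\le3s$, and
$$\langle e_0,x-z\rangle=2^{-k}s\ge\frac{2^{-k}}9\|x-z\|^2.$$
So $\Omega=\{z\}$ and (G2) holds with $\mu=2^{-k}/9$.

*Case 2: $k=\infty$.* In (i), $F$ is a point, so strong monotonicity on $F$ is trivial. The outputs visit $W_j$ for arbitrarily large $j$. They are unbounded and cannot converge weakly.

In (ii), $\Omega=F$ and (G2) holds for every gauge. The coordinate $\langle x_n,e_1\rangle$ is infinitely often above $1/2$ and infinitely often below $-1/2$, so the outputs diverge. □

## 4. Application

We give three applications. In the first two, the classical iteration fails.

**Example 4.1 (an indefinite quadratic problem).** Let $\mathcal H=\mathbb R\times\ell^2$, and let $D$ be as in Theorem 3.4. Take the bifunction associated with $h(s,x)=\frac12\langle Dx,x\rangle$, and let all other mappings be the identity. Then $F=\mathbb R\times\{0\}$. Put $A(s,x)=(s,-x)$, $f\equiv(1,0)$ and $\gamma=1$. Condition (17) holds with $\bar\gamma=1$ and $b=0$. By Theorem 3.3, our algorithm converges to $(1,0)$ from every starting point.

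Now use (2) with $\operatorname{Res}_{r_n}$ in place of $T$, for any prescribed $r_n>0$ and $a_n>0$ with $\sum a_n=\infty$. After $n$ steps the second component has been multiplied by the operator
$$\prod_{j<n}(1+a_j)(I+r_jD)^{-1}.$$
The eigenvalues of $D$ tend to zero, so this operator has norm $\prod_{j<n}(1+a_j)\to\infty$. By the uniform boundedness principle, the iterates are unbounded for a dense $G_\delta$ set of starting points.

**Example 4.2 (the space $L^4$).** Let $X=L^4[0,1]$, $u\equiv32$ and $\lambda\in(0,1]$. Let $0<a_n\le10^{-4}\lambda$, with $a_n\to0$ and $\sum a_n=\infty$. We construct a discontinuous quasi-nonexpansive mapping $T$, with $I-T$ demiclosed at zero, for which
$$x_{n+1}=a_nu+(1-a_n)\big((1-\lambda)x_n+\lambda Tx_n\big)\tag{19}$$
has an orbit that does not converge strongly.

Let $\zeta_0,\zeta_1,\dots$ be independent functions taking the values $2$ and $-1$ with probabilities $1/3$ and $2/3$. For $s=k+\tau$ with $0\le\tau\le1$, put $\zeta(s)=(1-\tau)\zeta_k+\tau\zeta_{k+1}$. Then
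$$1\le\|\zeta(s)\|\le2,\qquad\int\zeta(s)^3=2\big((1-\tau)^3+\tau^3\big)\ge\tfrac12.$$
The curve $\xi(s)=\zeta(s)/\|\zeta(s)\|$ is injective and $6$-Lipschitz. It tends weakly to zero as $s\to\infty$, because the $\zeta_k$ are uniformly bounded and orthogonal in $L^2$. Since $J\xi(s)=\xi(s)^3$, we have $\langle u,J\xi(s)\rangle\ge2$.

Put $x_n=\xi\big(\frac1{12}\sum_{j<n}a_j\big)$, so that $\|x_{n+1}-x_n\|\le a_n/2$. Define
$$\tau_n=\frac{a_n}{\lambda(1-a_n)},\qquad d_n=\frac{a_n(u-x_n)-(x_{n+1}-x_n)}{\lambda(1-a_n)}.$$
Set $Tx_n=x_n-d_n$, and $Tx=0$ at all other points. Then (19) holds. We have $\langle d_n,Jx_n\rangle\ge\tau_n/2$, $\|d_n\|\le34\tau_n$ and $\tau_n\le1/9999$. Lemma 2.2, with $\rho(\tau)=3\tau^2/2$, gives
$$\|Tx_n\|\le1-\tau_n/2+3468\,\tau_n^2\le1=\|x_n\|.$$
Since $d_n\neq0$, the mapping $T$ is quasi-nonexpansive with $Fix(T)=\{0\}$.

Suppose that $y_j\rightharpoonup y$ and $y_j-Ty_j\to0$. If infinitely many $y_j$ lie off the orbit, those terms tend to zero. Otherwise $y_j=x_{n_j}$ for large $j$, and $n_j\to\infty$ because every $d_n$ is nonzero. In both cases $y=0$, so $I-T$ is demiclosed at zero.

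The orbit is weakly null and stays on the unit sphere, so it does not converge strongly. Theorem 3.2 applies to the same $T$ with $Gx=x-u$, and (8)–(9) converges strongly to $0$.

**Example 4.3 (several minimizers).** Let $F\subset\mathcal H$ be as in Theorem 3.3. It is convex by [21, Lemma 2.11]. Let $g:\mathcal H\to\mathbb R$ be continuously differentiable, with gradient bounded on bounded subsets of $F$. Suppose that $g|_F$ is convex, that its set of minimizers $\Omega$ is nonempty, and that for a known $\mu>0$,
$$g(x)-\min_Fg\ge\mu\,d(x,\Omega)^2\qquad(x\in F).$$
Then $\Omega$ is the solution set of (1) for $G=\nabla g$. Convexity on $F$ gives $\langle\nabla g(x),x-z\rangle\ge g(x)-g(z)$ for $x\in F$ and $z\in\Omega$, so (G2) holds with $\varphi(s)=\mu s$. By Theorem 3.1, the whole sequence of outputs converges strongly to one minimizer of $g$ over $F$.
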